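# A MATRIX MULTIPLICATION LOWER BOUND FOR SUPERLINEAR ALGEBRAIC ITERATIONS WITH REGULAR FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider iterations for $n$ equations which carry arbitrary auxiliary parameters and use arithmetic operations and square roots. Suppose that, on an open set of linear equations, a stationary iteration has fixed points at which no divisor or radicand vanishes, and that near them the approximations obey a uniform superlinear error estimate. We prove that one step then requires at least $R/16$ nonlinear operations, where $R$ is the border rank of the multiplication of matrices of order $\lfloor n/3\rfloor$. No invariance is assumed, and the initial parameters are free of charge. The same bound holds for two consecutive regular steps of a nonstationary process, if each corrects errors in the whole state superlinearly. In both classes the inversion-free Newton process has the optimal exponent of cost.

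## 1. INTRODUCTION

An iterative process may carry, along with the approximation $x$, auxiliary parameters which it improves as it goes. The standard example is the inversion-free form of Newton's method, which goes back to Ulm [23], Moser [17] and Hald [15]:

$$G'=(2-Gf'(x))\,G,\qquad x'=x-G'f(x). \tag{1}$$

Potra and Pták [20] determined its natural rate of convergence under a condition of Kantorovich type. The speed of the process is thus well understood. Its cost is less satisfactory: in dimension $n$, one inversion has been traded for two matrix products, and these two operations have the same exponent of complexity $\omega$.

Could a better choice of parameters remove the products as well? In place of $G$ one might keep triangular factors, a sparse preconditioner, the coefficients of a polynomial, many previous iterates, or numbers with no evident meaning. We prove that, for the processes described below, no such choice lowers the exponent.

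By a *program of length* $s$ we mean a sequence of quantities $w_1,\dots,w_s$, each of the form $uv$, $u/v$ or $\sqrt u$, where $u,v$ are real affine functions of the inputs and of the preceding $w_j$. The outputs are affine functions of the inputs and of all the $w_j$. Additions and multiplications by constants are therefore not counted. The program is *regular* at a point if all its divisors are nonzero and all its radicands positive there.

Let $n\ge3$ and $t=\lfloor n/3\rfloor$. Throughout, $R$ is the border rank of the form $\operatorname{tr}X_1X_2X_3$ on complex matrices of order $t$. This is the least $r$ for which the form is a limit of sums of $r$ products $\alpha(X_1)\beta(X_2)\gamma(X_3)$ of linear forms. By Bini's theorem [5], $R\ge t^\omega$.

We test a process on the equations $Ax-b=0$, where $A$ is a nonsingular element of the space $S$ of real symmetric matrices of order $n$. Writing $\theta=(A,b)$, one step takes the form

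$$z'=\Phi(z,\theta),\qquad z\in\mathbb R^m .$$

The approximation is $x=Pz$, where $P$ selects the first $n$ coordinates. The number $m$ is arbitrary. We obtain two results.

1. Suppose that a stationary process has regular fixed points for an open set of $\theta$, and that near them $x$ obeys a uniform superlinear estimate. Then its step has length at least $R/16$ (Theorem 4.2). The auxiliary parameters need not converge.
2. Suppose that the steps vary, but that, for an open set of $\theta$, each is regular at an exact state and corrects errors in the whole state superlinearly. Then any two consecutive steps have total length at least $R/16$ (Theorem 4.3).

The open set may be an arbitrarily small set of well-conditioned positive definite systems. The error estimate may depend on $n$ in any way, the process may exploit the coordinates, and the work needed to find the initial state is not counted.

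Earlier limits on the efficiency of iterations concern the number of evaluations, as in Colbrook's proof of the Kung–Traub conjecture [12], or the order attainable by a scalar formula [16], or the number of matrix–vector products [13]. Inversion, the determinant and several other exact problems are as hard as matrix multiplication [4], [9], [10]. The absence of such a reduction for a single linear system is noted in [3].

The closest work is that of Andrews [1], based on Andrews and Forbes [2]. He bounds the multiplicative complexity of every nonzero polynomial in a determinantal ideal from below by the border rank of matrix multiplication. This can be applied to an exact rational solver, whose denominator is a multiple of $\det A$. It does not apply in that way to a process such as (1), which has no denominators and never reaches the solution. Only the fixed point of the process depends on $A^{-1}$.

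Our starting point is the following property of fixed points.

**1.1.** *Fix $A$. Let $z(b)$ be a differentiable family of fixed points at which $\Phi$ is regular, with $Pz(b)=A^{-1}b$. Put $J=\partial_z\Phi$. If $PJ^m=0$, then*

$$A^{-1}=\sum_{j<m}PJ^j\,\partial_b\Phi . \tag{2}$$

Proof. Differentiation gives $\partial_bz=J\,\partial_bz+\partial_b\Phi$. Hence $\partial_bz=J^m\partial_bz+\sum_{j<m}J^j\partial_b\Phi$, and it remains to apply $P$.

Formula (2) may be expensive to evaluate, so it is not a reduction of inversion to the process. We shall show in Section 3 that the mere existence of a polynomial formula of this kind is enough.

## 2. THIRD ORDER TERMS

Following Strassen [22], we measure cost by Taylor terms of low order. Let $\Sigma_r$ be the closure of the set of cubic forms which are sums of $r$ products of three complex linear forms. For each number of variables, $\Sigma_r$ is an algebraic set, being the closure of the image of a polynomial mapping. It is stable under linear substitutions and under conjugation of the coefficients, and $\Sigma_r+\Sigma_r\subset\Sigma_{2r}$.

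We use the following standard properties of semialgebraic sets and functions [6].

- Sets defined from semialgebraic sets by quantifiers are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- Semialgebraic sets have cylindrical decompositions into analytic cells. In particular, a semialgebraic function on an open set is analytic on a dense open subset.
- A bounded semialgebraic function of one variable has one-sided limits.
- For nonempty $E$ we have $\dim(\overline E\setminus E)<\dim E$. The dimension of a set is at most that of its projection plus the largest dimension of a fibre.

A real semialgebraic function on an open set will be said to belong to $\mathcal C_r$ if its cubic Taylor term lies in $\Sigma_r$ at every point where the function is analytic. Since $\Sigma_r$ is closed, it is enough to check this on a dense set of such points.

**2.1.** *Let $G(y,c)$ and $y(c)$ be real analytic, with $\partial_yG(y(c),c)=0$ for $c$ near $c_0$. If the cubic term of $G$ at $(y(c_0),c_0)$ lies in $\Sigma_r$, then so does the cubic term of $V(c)=G(y(c),c)$ at $c_0$.*

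Proof. Let $\tilde y$ be the Taylor polynomial of degree one of $y$ at $c_0$. Since $y(c)$ is a critical point,

$$G(\tilde y(c),c)-V(c)=O(|\tilde y(c)-y(c)|^2)=O(|c-c_0|^4).$$

The cubic term of $V$ is therefore obtained from that of $G$ by a linear substitution.

The next statement rests on Puiseux's theorem with parameters (cf. [19]). We include the argument.

**2.2.** *Let $U$ be an open ball and $V$ a semialgebraic function on $U\times(0,\tau_0)$. Suppose that each $V(\cdot,\tau)$ belongs to $\mathcal C_r$ and that the finite limit $V_0(c)=\lim_{\tau\to0}V(c,\tau)$ exists for every $c\in U$. Then $V_0\in\mathcal C_r$.*

Proof. The function $V_0$ is semialgebraic. The function $V$ satisfies an equation $Q(c,\tau,V)=0$ with a nonzero square-free polynomial $Q$. Choose a nonzero polynomial $\Delta(c,\tau)$ which vanishes at the discontinuities of $V$ and is divisible by the discriminant and the leading coefficient of $Q$ with respect to $V$. Write $\Delta=\tau^e\Delta_1$ with $\Delta_1(c,0)\not\equiv0$.

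Let $c_0\in U$ satisfy $\Delta_1(c_0,0)\neq0$; such points are dense. For complex $c$ near $c_0$ and small complex $\tau\ne0$, the roots of $Q$ form a finite unramified covering. After a substitution $\tau=\sigma^q$ they become single-valued and holomorphic, with at most a pole along $\sigma=0$. For real $c$ and $\sigma>0$, the continuous function $V(c,\sigma^q)$ coincides with one of them. The coefficients of the negative powers of $\sigma$ in this root vanish for real $c$, because the limit is finite, and hence vanish identically.

Thus $V(c,\sigma^q)$ extends analytically to a neighbourhood of $(c_0,0)$. The cubic term of $V_0$ at $c_0$ is the limit of those of $V(\cdot,\tau)$, and so lies in $\Sigma_r$.

A *product equation* is an equation $\ell\ell'=\ell''$ with real affine functions $\ell,\ell',\ell''$. An analytic semialgebraic mapping $g$ of an open ball of $\mathbb R^d$ into $\mathbb R^M$ will be called *$r$-simple* if the function

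$$(a,\mu)\mapsto\mu\cdot g(a)=\sum_i\mu_ig_i(a),\qquad \mu\in\mathbb R^M,$$

belongs to $\mathcal C_r$. Omitting components of $g$ preserves this property.

In the following lemma the equations may be degenerate. The idea of removing degeneracy by a limit is taken from Bürgisser's work on multiple factors [8]; here we use a penalty function.

**2.3.** *Let $g$ be analytic and semialgebraic on a ball. Suppose that, near each of its points, the graph of $g$ is the real solution set of a system of linear equations and at most $r$ product equations. Then $g$ is $r$-simple.*

Proof. Fix $(a_0,\mu_0)$ and write the system near $(a_0,g(a_0))$ as $F_j(a,w)=0$. Choose a small closed ball $D$ about $g(a_0)$ and then a small open ball $U$ about $(a_0,\mu_0)$. We may arrange that, for $(a,\mu)\in\overline U$, the only solution $w\in D$ is $g(a)$ and that it is interior to $D$. Put

$$V(a,\mu,\tau)=\min_{w\in D}\Big(\mu\cdot w+\tau^{-1}\sum_jF_j(a,w)^2\Big).$$

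Comparison with $w=g(a)$ shows that $\sum F_j^2=O(\tau)$ at every minimizer. By compactness, the minimizers tend to $g(a)$ uniformly on $\overline U$. They are therefore interior for small $\tau$, and $V\to\mu\cdot g(a)$.

At any point, the cubic term of $F_j^2$ is twice the product of the linear and quadratic terms of $F_j$. It is zero for a linear equation and a product of three linear forms for a product equation. The function being minimized thus has all its cubic terms in $\Sigma_r$. A semialgebraic selection of minimizers is analytic on a dense open set, so 2.1 gives $V(\cdot,\cdot,\tau)\in\mathcal C_r$ for small $\tau$. Now apply 2.2.

Matrix multiplication enters through one particular function. Give $S$ the Frobenius norm, and let $\delta(B)$ be the square of the distance from $B\in S$ to the cone of positive semidefinite matrices.

**2.4.** *The function $\delta$ is analytic near $B_0=\operatorname{diag}(1_t,1_t,-1_{n-2t})$. If its cubic term at $B_0$ lies in $\Sigma_r$, then $R\le4r$.*

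Proof. The number $\delta(B)$ is the sum of the squares of the negative eigenvalues of $B$. For $B$ near $B_0$, therefore,

$$\delta(B)=\frac1{2\pi i}\oint_{|\lambda+1|=1}\lambda^2\operatorname{tr}(\lambda-B)^{-1}\,d\lambda .$$

Restrict $B-B_0$ to the matrices

$$H=\begin{pmatrix}0&X_1&X_3^T\\X_1^T&0&X_2\\X_3&X_2^T&0\end{pmatrix}.$$

Put $\rho_1=\rho_2=(\lambda-1)^{-1}$ and $\rho_3=(\lambda+1)^{-1}$. By the Neumann series, the cubic term of $\operatorname{tr}(\lambda-B_0-H)^{-1}$ is

$$2(\rho_1+\rho_2+\rho_3)\rho_1\rho_2\rho_3\operatorname{tr}X_1X_2X_3=-2(\rho_1\rho_2\rho_3)'\operatorname{tr}X_1X_2X_3 .$$

The residue of $4\lambda\rho_1\rho_2\rho_3$ at $-1$ is $-1$. Integrating by parts, we find that the cubic term of $\delta(B_0+H)$ is $-\operatorname{tr}X_1X_2X_3$.

A product of three linear forms is a sum of four cubes of linear forms. The part of $(\alpha(X_1)+\beta(X_2)+\gamma(X_3))^3$ which is linear in each $X_i$ is $6\alpha\beta\gamma$. Hence $\operatorname{tr}X_1X_2X_3$ has border rank at most $4r$. Since $n-2t\ge t$, the assertion follows.

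## 3. THE RECIPROCAL OF THE DETERMINANT

The theorem of this section says that $1/\det A$ cannot belong to a ring generated by algebraic functions which are jointly cheap. The reason is that such functions cannot all stay bounded as $A$ becomes singular. They can therefore serve as a barrier which confines a minimization to the positive definite cone, and in the limit the minimum becomes $\delta$.

This use of a barrier was suggested by the open embedding theorems for characteristic cycles of Ginsburg [14] and of Schmid and Vilonen [21]. The proof does not need those theorems.

**3.1. Theorem.** *Let $\Omega$ be an open ball in $S\times\mathbb R^q$, $q\ge0$, with points $a=(A,u)$. Suppose that $g:\Omega\to\mathbb R^M$ satisfies the following conditions:*

1° *$g$ is $r$-simple;*

2° *there is a polynomial $Q$ such that $Q(a,g(a))\det A=1$ on $\Omega$.*

*Then $R\le8r$. No restriction is placed on the degree or the complexity of $Q$.*

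Proof. The ball $\Omega$ may be far from the singular matrices, and $g$ may have no real continuation to them. We therefore begin by passing to the complex domain.

*(a) Continuation.* Put $d=\dim\Omega$ and $N=d+M$. Let $Z\subset\mathbb C^N$ be the Zariski closure of the graph of $g$, and write its points as $p=(a,w)=(A,u,w)$. Since $g$ is analytic and algebraic on a connected set, $Z$ is irreducible of dimension $d$. The identity in 2° holds on $Z$, so that

$$\det A\ne0\quad\text{at every point of }Z. \tag{3}$$

Let $Z^\circ$ be the set of smooth points of $Z$ at which $p\mapsto a$ is locally biholomorphic. It is a nonempty Zariski open subset of $Z$. Hence it is connected, it meets the graph of $g$, and its complement has complex dimension at most $d-1$.

Near a point of $Z^\circ$, the set $Z$ is the graph of a holomorphic mapping $\hat g$. We claim that

$$\text{all cubic terms of }(a,\mu)\mapsto\mu\cdot\hat g(a),\ \mu\in\mathbb C^M,\text{ lie in }\Sigma_r. \tag{4}$$

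Indeed, substitute the coefficients of the cubic term into a polynomial vanishing on $\Sigma_r$. The result is a holomorphic function on the connected manifold $Z^\circ\times\mathbb C^M$. By 1°, it vanishes for real values of the local coordinates $(a,\mu)$ near a point of the graph of $g$. It therefore vanishes identically.

The image of $Z$ under $p\mapsto A$ is constructible and contains an open subset of $S$. Hence it contains a nonempty Zariski open set of complex symmetric matrices. In particular,

$$\text{the real positive definite }A\text{ occurring in }Z\text{ are dense in the positive semidefinite cone.} \tag{5}$$

*(b) A minimum problem.* Let $Z^+$ be the set of $p\in Z$ for which $\operatorname{Re}A$ is positive semidefinite. It is closed, and nonempty by (5). For $K>0$, let $T_Kp$ be the real vector formed by the independent entries of $K\operatorname{Im}A$ and by the real and imaginary parts of $u$ and $w$. Then $p\mapsto(\operatorname{Re}A,T_Kp)$ is a real linear isomorphism onto a space of dimension $2N$. Denote the points of that space by $c=(B,c')$, and let $U$ be the open unit ball about $(B_0,0)$. For $\varepsilon>0$ and $c\in U$ put

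$$G(p,c)=|\operatorname{Re}A-B|^2+\varepsilon|T_Kp-c'|^2,\qquad V_{\varepsilon,K}(c)=\min_{p\in Z^+}G(p,c).$$

The minimum is attained, and it is a semialgebraic function of $(\varepsilon,K,c)$. If $p\in Z^+$ has a real matrix $A$, then $T_Kp=T_1p$, whence

$$\delta(B)\le V_{\varepsilon,K}(c)\le|A-B|^2+\varepsilon|T_1p-c'|^2 . \tag{6}$$

Fix $\varepsilon$. We claim that, for all sufficiently large $K$ and all $c\in U$, every minimizer has $\operatorname{Re}A$ positive definite. Otherwise there are $K_j\to\infty$, $c_j\in U$ and minimizers $p_j$ with $\operatorname{Re}A_j$ singular. By (6) the minimum values are bounded. The points $p_j$ are then bounded and $\operatorname{Im}A_j\to0$. A limit point of the $p_j$ belongs to $Z$ and has a real singular matrix $A$, contrary to (3).

Fix such a $K$. Every minimizer is now a local minimizer of $G(\cdot,c)$ on the whole of $Z$.

*(c) For most $c$ the minimizers lie in $Z^\circ$.* The tangent cone of $Z$ at $p$ is the set of limits of vectors $\lambda_j(p_j-p)$ with $\lambda_j>0$, $p_j\in Z$ and $p_j\to p$. It is a complex algebraic cone of dimension $d$ [11, §8].

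If $p$ is a local minimizer, the real linear form $\partial_pG(p,c)$ is nonnegative on this cone. The cone is stable under multiplication by $-1$, so the form vanishes on its real span, which has dimension at least $2d$. For fixed $p$, the mapping $c\mapsto\partial_pG(p,c)$ is an affine bijection. Thus the $c$ for which a given $p$ is a minimizer lie in an affine space of dimension at most $2N-2d$.

Consider the semialgebraic set of pairs $(p,c)$ in which $p\in Z\setminus Z^\circ$ is a minimizer for $c\in U$. Its real dimension is at most

$$2(d-1)+(2N-2d)<2N .$$

Its projection is therefore nowhere dense in $U$.

*(d) The function $V_{\varepsilon,K}$ belongs to $\mathcal C_{2r}$.* Choose a semialgebraic selection $p(c)$ of minimizers. On a dense open subset of $U$ it is analytic and takes its values in $Z^\circ$. Near a point of that subset we have $p(c)=(a(c),\hat g(a(c)))$, and $a(c)$ is a critical point of

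$$a\mapsto G\big((a,\hat g(a)),c\big)=G_0(a,c)+\varepsilon|\hat g(a)-\gamma|^2 .$$

Here $G_0$ is a quadratic polynomial in the real coordinates, and $\gamma\in\mathbb C^M$ is the part of $c'$ which corresponds to $w$. For $\mu\in\mathbb C^M$ put

$$L(a,\mu,c)=G_0(a,c)+\varepsilon\big(2\operatorname{Re}\,\mu\cdot(\hat g(a)-\gamma)-|\mu|^2\big).$$

Let $\mu(c)$ be the complex conjugate of $\hat g(a(c))-\gamma$. Then $(a(c),\mu(c))$ is a critical point of $L(\cdot,\cdot,c)$, with critical value $V_{\varepsilon,K}(c)$. Apart from a quadratic polynomial, $L$ is the sum of $\varepsilon\,\mu\cdot\hat g(a)$ and its conjugate. By (4), its cubic terms lie in $\Sigma_{2r}$. The assertion follows from 2.1.

*(e) Passage to the limit.* By (6), the limit $V_\varepsilon=\lim_{K\to\infty}V_{\varepsilon,K}$ exists. It is semialgebraic in $(\varepsilon,c)$, and each $V_\varepsilon$ belongs to $\mathcal C_{2r}$ by 2.2. By (5) and (6), $V_\varepsilon(B,c')\to\delta(B)$ as $\varepsilon\to0$. A second application of 2.2 shows that $(B,c')\mapsto\delta(B)$ belongs to $\mathcal C_{2r}$ on $U$. Hence 2.4 gives $R\le8r$.

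## 4. THE COST OF A STEP

The *completion* of a program of length $s$ is obtained by appending the reciprocals of its divisors and of its square roots. It has length at most $2s$. Near a point where the program is regular, the completion has two properties.

(i) Each of its quantities is determined locally by one product equation, namely $uv=w$, $wv=u$ or $ww=u$.

(ii) The first partial derivatives of the outputs are fixed polynomials in the inputs and in the quantities of the completion.

Property (ii) follows by induction from the rules for differentiating a product, a quotient and a square root.

We first show that a superlinear estimate for $x$ alone gives the hypothesis of 1.1.

**4.1.** *Let $\varphi$ be twice continuously differentiable near a fixed point $z\in\mathbb R^m$, and let $J=\varphi'(z)$. Let $\varepsilon_k>0$ and $\varepsilon_k^{1/k}\to0$. Suppose that $|Pz_k-Pz|\le\varepsilon_k$ for every finite orbit $z_0,\dots,z_k$ contained in a certain neighbourhood of $z$. Then $PJ^m=0$.*

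Proof. Choose a closed ball of radius $\eta$ about $z$ inside that neighbourhood, and a constant $C\ge\max(2,|J|)$, such that

$$|\varphi(z+e)-z|\le C|e|,\qquad|\varphi(z+e)-z-Je|\le C|e|^2\qquad(|e|\le\eta).$$

Let $|v|=1$, $0<h\le\eta C^{-k}$ and $z_0=z+hv$. Then $|z_j-z|\le C^jh\le\eta$ for $j\le k$, and

$$|z_k-z-hJ^kv|\le\sum_{j<k}C^{k-1-j}\,C\,(C^jh)^2\le C^{2k}h^2 .$$

Consequently $|PJ^k|\le\varepsilon_k/h+C^{2k}h$. For large $k$ we may take $h=\varepsilon_k^{1/2}$, which gives $|PJ^k|^{1/k}\to0$.

The rational function $P(1-\lambda J)^{-1}=\sum\lambda^kPJ^k$ is thus entire, hence a polynomial. So $PJ^k=0$ for large $k$. For $k\ge m$ the range of $J^k$ equals that of $J^m$, whence $PJ^m=0$.

**4.2. Theorem.** *Let $\Phi(z,\theta)$ be given by a program of length $s$. Let $W$ be an open subset of $\mathbb R^m\times S\times\mathbb R^n$ on which the program is regular and $A$ is nonsingular. Suppose that the following conditions hold:*

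1° *there are $\varepsilon_k>0$ with $\varepsilon_k^{1/k}\to0$ such that*

$$|Pz_k-A^{-1}b|\le\varepsilon_k$$

*whenever $(z_0,\theta),\dots,(z_k,\theta)\in W$ and $z_{j+1}=\Phi(z_j,\theta)$ for $j<k$;*

2° *for every $\theta$ in some nonempty open set there is a $z$ with $(z,\theta)\in W$ and $\Phi(z,\theta)=z$.*

*Then*

$$s\ge\frac R{16}\ge\frac1{16}\Big\lfloor\frac n3\Big\rfloor^{\omega}.$$

Proof. The set $W$ is a countable union of open balls. In each of them, the pairs $(z,\theta)$ with $\Phi(z,\theta)=z$ form a semialgebraic set. By 2°, the projection of one of these sets to the space of $\theta$ has positive measure, and hence has interior points. Call that set $F$.

Take a cylindrical decomposition of $F$ into analytic cells, with the coordinates $\theta$ first. Among the cells lying over open cells of the space of $\theta$, choose one of largest dimension, say $E$. Cells with a different base do not accumulate at $E$. The closure of any other cell with the same base meets $E$ in a set of dimension less than $\dim E$. Hence $F$ coincides with $E$ near some point. There $F$ has the form

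$$z=\zeta(\theta,u),$$

where $u$ is a list, possibly empty, of coordinates of $z$, and $\zeta$ is analytic and semialgebraic on a small ball $\Omega$.

Let $g(\theta,u)$ consist of $\zeta(\theta,u)$ and of all the quantities of the completed program at $(\zeta(\theta,u),\theta)$. The equation $\Phi=z$ is linear in these quantities and the inputs. So is the condition that $u$ lists certain coordinates of $z$. By (i), the graph of $g$ is locally defined by linear equations and at most $2s$ product equations. By 2.3, $g$ is $2s$-simple.

Condition 1°, applied to a constant orbit, gives $P\zeta=A^{-1}b$. Lemma 4.1 then gives $PJ^m=0$ at every point of $F$. Applying 1.1 with $A$ and $u$ fixed, we obtain (2) throughout $\Omega$. By (ii), the entries of $A^{-1}$ are polynomials in $\theta$ and $g(\theta,u)$, and hence so is $1/\det A$. Theorem 3.1, with $(b,u)$ as the additional variables, yields $R\le16s$.

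The next theorem needs neither stationarity nor fixed points. Instead, a step is required to correct the auxiliary parameters together with the approximation.

**4.3. Theorem.** *Let $\Phi$ and $\Psi$ be given by programs of lengths $s$ and $s'$. Suppose that for every $\theta=(A,b)$ in a nonempty open subset of $S\times\mathbb R^n$ the matrix $A$ is nonsingular and there are states $z\in\mathbb R^m$, $z'\in\mathbb R^{m'}$ such that*

1° *$\Phi$ is regular at $(z,\theta)$, and $\Phi(z+e,\theta)=z'+o(|e|)$ as $e\to0$;*

2° *$\Psi$ is regular at $(z',\theta)$, and $\Psi(z'+e,\theta)=A^{-1}b+o(|e|)$ as $e\to0$.*

*Then $s+s'\ge R/16$.*

Proof. Apart from regularity, the conditions say that $\Phi(z,\theta)=z'$, that $\Psi(z',\theta)=A^{-1}b$, and that the derivatives of both mappings with respect to the state vanish at these points. All this is semialgebraic in $(z,z',\theta)$. We may therefore choose $z(\theta)$ and $z'(\theta)$ analytic and semialgebraic on a ball $\Omega$.

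Let $g(\theta)$ consist of $z'(\theta)$ and of the quantities of the completion of $\Psi$ at $(z'(\theta),\theta)$. Differentiating $\Psi(z'(\theta),\theta)=A^{-1}b$ with respect to $b$, we get

$$A^{-1}=\partial_b\Psi(z'(\theta),\theta).$$

By (ii), condition 2° of Theorem 3.1 is satisfied.

Fix $\theta_0\in\Omega$, and let $\tilde z$ be the Taylor polynomial of degree one of $z$ at $\theta_0$. Define $\tilde g$ near $\theta_0$ in the same way as $g$, with $\Phi(\tilde z(\theta),\theta)$ in place of $z'(\theta)$. Since $\tilde z$ is affine, $\tilde g$ is computed from $\theta$ by a regular program of length at most $s+2s'$. Apply 2.3 to the list of all quantities and outputs of this program, and omit the superfluous components. This shows that $\tilde g$ is $(s+2s')$-simple.

Since $\partial_z\Phi(z(\theta),\theta)=0$ for all $\theta\in\Omega$, we have

$$\Phi(\tilde z(\theta),\theta)-z'(\theta)=O(|\tilde z(\theta)-z(\theta)|^2)=O(|\theta-\theta_0|^4).$$

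Hence $\mu\cdot g$ and $\mu\cdot\tilde g$ have the same cubic term at every point $(\theta_0,\mu)$. As $\theta_0$ was arbitrary, $g$ is $(s+2s')$-simple. Theorem 3.1 gives $R\le8(s+2s')\le16(s+s')$.

To apply this theorem, let $\Phi_1,\Phi_2,\dots$ be the steps of a process. Suppose that, for an open set of $\theta$, there are exact states $z_0,z_1,\dots$ with $Pz_k=A^{-1}b$, such that $\Phi_k$ is regular at $(z_{k-1},\theta)$ and

$$\Phi_k(z_{k-1}+e,\theta)=z_k+o(|e|).$$

Taking $\Phi=\Phi_k$ and $\Psi=P\Phi_{k+1}$, we see that any $k$ consecutive steps have total length at least $\lfloor k/2\rfloor R/16$. Thus the cost cannot be paid once at the start. The use of two steps is essential: the single step $\Psi(x,G)=x-G(Ax-b)$ satisfies 2° at $(A^{-1}b,A^{-1})$ and has length $2n^2$.

We now return to nonlinear equations.

**4.4. Corollary.** *Let one step of a process for $f(x)=0$ in $\mathbb R^n$ use $s$ multiplications, divisions and square roots, $\nu$ evaluations of $f$, and any number of linear operations and of evaluations of derivatives of $f$. If the process satisfies the hypotheses of Theorem 4.2 when applied to $f(x)=Ax-b$, then*

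$$s+\nu n^2\ge R/16 .$$

*The least value of $s+\nu n^2$ among all such processes is $n^{\omega+o(1)}$, and the process* (1) *attains this exponent.*

Proof. For $f(x)=Ax-b$, a value of $f$ takes $n^2$ multiplications and its derivatives take none. The lower bound follows from 4.2.

The process (1) is polynomial and has the fixed point $(x_*,A^{-1})$, where $x_*=A^{-1}b$. It satisfies

$$1-G'A=(1-GA)^2,\qquad x'-x_*=(1-G'A)(x-x_*).$$

On the set where $|x-x_*|<1$ and the operator norm of $1-GA$ is less than $\frac12$, condition 1° of 4.2 holds with $\varepsilon_0=1$ and $\varepsilon_k=2^{-2^k}$ for $k\ge1$. A step consists of one evaluation of $f$ and $f'$, two matrix products and $O(n^2)$ further operations. This is $O(n^{\omega+\eta})$ for every $\eta>0$.

We close with the scope of these results. Theorem 4.2 applies to a cyclic process by taking a whole cycle as one step. It applies to a direct method, square roots included, by letting $\Phi$ be independent of $z$. Comparisons may be allowed if they are strict at the points considered, since the program is then locally free of branching.

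The theorems do not cover updates which are singular at the solution. Broyden's method converges superlinearly with $O(n^2)$ operations per step [7], but it divides by the squared length of the last correction. If $\omega>2$, Theorem 4.2 shows that no regular process satisfying its hypotheses can match this cost. We also prove nothing about general nonstationary processes in which only $x$ converges rapidly and the parameters neither have a position of rest nor are corrected.

Finally, the bounds are relative to the border rank of matrix multiplication, whose order of growth is unknown; the estimate $\omega\le9/4$ is given in the preprint [18]. Read in the other direction, they show that a family of processes satisfying the hypotheses of 4.2 or 4.3 with $O(n^\alpha)$ operations per step would prove $\omega\le\alpha$.
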